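# Overlap Lifts the Curse of Dimensionality for Well-Conditioned Log-Concave Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strict overlap is known to be restrictive when there are many covariates. We show that it can be restrictive enough to replace sparsity and parametric models. Consider an unconfounded study with a bounded but otherwise arbitrary outcome. Suppose that in each arm the $p$ covariates have an unknown smooth log-concave density, with a common condition number $\kappa\ge2$, and that the inverse propensity weights have bounded $L^\theta$ norm. Strict overlap is the case $\theta=\infty$. For large $p$ and $p\le n\le\exp(\sqrt p/\log p)$, we prove that the minimax error for the average treatment effect has order
$$\min\Big\{1,\ \sqrt{1/\theta+\kappa\log p/\log n}\Big\}.$$
Thus, for fixed $\kappa$ and a fixed small error, polynomially many observations suffice under strict overlap, while a bounded efficiency bound leaves a requirement of $\exp(p^{1/2+o(1)})$. In the same range of $n$, no test can validate overlap. We also obtain a polynomial sample size under strict overlap for binary covariates satisfying Dobrushin's condition. The main tool is a sharp, dimension-free polynomial approximation inequality for strongly log-concave measures.

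## 1. Introduction

Unconfoundedness and overlap identify the average treatment effect (ATE), but they do not make it estimable. Robins and Ritov [19] showed that no estimator is uniformly consistent when the propensity score and the outcome regression are unrestricted. Positive results therefore add assumptions on these functions, such as Hölder smoothness [20], sparsity [10], or rates at which they can be learned [6]. Without such assumptions, even discrete covariates require nearly as many observations as there are cells [24].

D'Amour, Ding, Feller and Sekhon [9] argued that overlap is itself a strong assumption in high dimensions. Treating the covariates generatively, they showed that it bounds the divergence between the treated and control distributions and, for Gaussian or sub-exponential covariates, the distance between their means. They also called for tests to validate it. Their work raises two questions. Can the strength of overlap be used for estimation? If so, can it be checked?

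We answer both questions for a nonparametric extension of their Gaussian model.

**Example 1 (Perturbed Gaussian Arms).** In arm $t$, let the covariates have density proportional to
$$\exp\{-\tfrac12(x-\mu_t)'\Sigma^{-1}(x-\mu_t)-f_t(x)\},$$
where $f_t$ is any smooth function whose Hessian lies between $-\Sigma^{-1}/3$ and $\Sigma^{-1}/3$. The matrix $\Sigma$ is arbitrary. The functions $f_t$ may be unbounded and may contain interactions of every order. None of $\mu_t,\Sigma,f_t$ is known.

The mechanism behind our results has two steps. Strict overlap bounds the height of the log-odds of treatment, and the generative model bounds its curvature. Together these bound its gradient, whatever the dimension. We then prove that, under any strongly log-concave law, a function with bounded gradient is close to a polynomial of bounded degree. Hence the propensity score can be learned from polynomially many observations, although the covariate densities cannot.

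We determine how much overlap this argument needs. For error $\varepsilon$, the inverse propensity weights must have bounded moments up to an order proportional to $\varepsilon^{-2}$. Above that threshold the required sample size is $p^{\Theta(\kappa/\varepsilon^2)}$. Below it, the required sample size is $\exp(p^{1/2+o(1)})$.

In fixed dimension, the tails of the weights are known to govern rates of convergence [13]. Recent work weakens overlap through restrictions on outcomes [5] or through deconfounding scores [7]. Our outcome regressions are unrestricted. The closest statistical result is due to Bizeul and Klartag [2]. They obtain the squared-error rate $\log p/\log n$ for Lipschitz regression under log-concave designs that admit polynomial approximation at the Gaussian rate. Our Theorem 1 establishes that property for every smooth strongly log-concave design, and we derive the regularity of the propensity score from overlap.

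Section 2 sets up the model. Sections 3 and 4 give the upper and lower bounds, and Section 5 treats binary covariates. Sections 6 and 7 discuss consequences and open problems. The longer proofs are in the appendices.

## 2. Framework and Preliminaries

### 2.1. Notation and Setup

We observe $n$ independent copies of $(X,T,Y)$, where $X\in\mathbb R^p$, $T\in\{0,1\}$ and $Y=Y(T)$. The target is $\tau=\mathrm E[Y(1)-Y(0)]$. Write
$$e(x)=P(T=1\mid X=x),\qquad \ell=\log\frac{e}{1-e},\qquad \alpha=P(T=1).$$
Let $P_t$ be the law of $X$ given $T=t$. Let $\mathcal P_k$ be the space of polynomials of total degree at most $k$.

**Assumption 1 (Unconfoundedness).** $(Y(0),Y(1))\perp\!\!\!\perp T\mid X$, and $Y(0),Y(1)\in[0,1]$.

**Assumption 2 (Overlap of Order $\theta$).** For some $\eta\in(0,1/2)$ and $\theta\in[1,\infty]$,
$$\|1/e\|_{L^\theta(P)}\le1/\eta,\qquad \|1/(1-e)\|_{L^\theta(P)}\le 1/\eta .$$

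The assumption strengthens as $\theta$ grows. At $\theta=1$ it bounds the semiparametric efficiency bound, and at $\theta=\infty$ it is strict overlap. By Jensen's and Markov's inequalities, for $0<b<\eta$,
$$\eta\le\alpha\le1-\eta,\qquad P(e<b)\le(b/\eta)^\theta,\qquad P(e>1-b)\le(b/\eta)^\theta. \tag{1}$$

### 2.2. Generative Model

**Assumption 3 (Well-Conditioned Arms).** Each $P_t$ has a density $\exp(-V_t)$ with $V_t\in C^\infty(\mathbb R^p)$. For some positive definite matrix $A$ and some $\kappa\ge1$,
$$A\preceq\nabla^2V_t(x)\preceq\kappa A\qquad\text{for all }x\text{ and }t=0,1.$$

Example 1 has $\kappa=2$. The matrix $A$ is unknown and unrestricted, so the covariates may be strongly correlated. Our estimator is unaffected by linear changes of coordinates, and we take $A=I$ in all proofs. Since $\ell-V_0+V_1$ is constant, we then have $\|\nabla^2\ell\|_{op}\le\kappa$.

Throughout, $\eta$ is fixed. The minimax error is
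$$\mathcal R(n,p,\kappa,\theta)=\inf_{\hat\tau}\ \sup\ \mathrm E|\hat\tau-\tau|,$$
where the supremum is over all studies satisfying Assumptions 1–3. The constants $c,C$ are absolute unless subscripts or the text indicate otherwise.

## 3. Overlap Upper Bounds the Effective Degree of the Log-Odds

### 3.1. Approximation Bound: Strongly Log-Concave Measures

Let $H^1(\mu)$ be the Sobolev space of functions $\varphi$ with $\varphi,|\nabla\varphi|\in L^2(\mu)$.

**Theorem 1 (Dimension-Free Polynomial Approximation).** *Let $\mu$ have density $\exp(-V)$ on $\mathbb R^p$, with $V$ smooth and $\nabla^2V\succeq I$. For every $k\ge0$ and $\varphi\in H^1(\mu)$,*
$$\min_{q\in\mathcal P_k}\mathrm E_\mu(\varphi-q)^2\le\frac{\mathrm E_\mu|\nabla\varphi|^2}{k+1}.$$

Equality holds for the standard Gaussian measure and a Hermite polynomial of degree $k+1$.

**Remark 1.** The case $k=0$ is the Poincaré inequality of Brascamp and Lieb [4]. The case $k=1$ follows from Cordero-Erausquin, Fradelizi and Maurey [8]. Milman's spectral comparison [18] gives an approximating space of the right dimension, but that space depends on $\mu$. We need one space that serves every $\mu$, because $\mu$ cannot be learned. We are not aware of an earlier proof for general $k$. Ours adapts the monotonicity of Rayleigh quotients along the heat flow, due to Klartag and Putterman [15], to the dual Sobolev norm, using the flow of Kim and Milman [14].

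### 3.2. Information Bound: High-Order Imbalance

Suppose first that $\theta=\infty$. Comparing $\ell$ at the points $x\pm\nabla\ell(x)/\kappa$ and using $|\ell|\le\log(1/\eta)$ gives the Landau-type inequality
$$|\nabla\ell(x)|^2\le2\kappa\log(1/\eta). \tag{2}$$
Define the largest standardized imbalance among polynomials of degree $k\ge1$ by
$$M_k^2=\max_{q\in\mathcal P_k\text{ nonconstant}}\frac{(\mathrm E_{P_1}q-\mathrm E_{P_0}q)^2}{\operatorname{var}_{P_0}q}.$$
Thus $M_1$ is a Mahalanobis distance between the means, of the kind bounded in [9]. The next result goes in the converse direction: low-order imbalance accounts for almost all of the discrepancy between the arms.

**Corollary 1.** *Under Assumption 3 and strict overlap, with $\chi^2=\operatorname{var}_{P_0}(dP_1/dP_0)$,*
$$0\le\frac{\chi^2-M_k^2}{1+\chi^2}\le\frac{2\kappa\log(1/\eta)}{k+1}.$$

*Proof.* Let $r=dP_1/dP_0$. The numerator is the squared $L^2(P_0)$ distance from $r$ to $\mathcal P_k$. Apply Theorem 1, using $\nabla r=r\nabla\ell$ and (2). ∎

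For finite $\theta$, the gradient of $\ell$ can grow with $p$. An approximation bound nevertheless survives, with a floor of order $1/\theta$.

**Theorem 2 (Effective Degree of the Log-Odds).** *Under Assumptions 2 and 3, for $k+1\ge\kappa$ and $t=0,1$,*
$$\min_{q\in\mathcal P_k}\mathrm E_{P_t}(\ell-q)^2\le36\log(1/\eta)\Big(\frac{\kappa}{k+1}+\frac2\theta\Big).$$

The proof shows that a high-degree component of a function with bounded curvature forces large exponential moments, which overlap limits. A related tail phenomenon for convex functions of Gaussian vectors appears in [21].

### 3.3. Application: Bound on Estimation Error

We use a least-squares version of the series logit estimator of Hirano, Imbens and Ridder [12].

1. Set $k=\lfloor\log n/(2\log(p+1))\rfloor$ and split the sample in half.
2. On the first half, minimize the mean of $\{T-\operatorname{logistic}q(X)\}^2$ over $q\in\mathcal P_k$, to within $1/n$. Call the fitted probability $\hat e$, and let $\tilde e$ be its truncation to $[b,1-b]$, with $b=\eta/2$.
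3. On the second half, average $TY/\tilde e(X)-(1-T)Y/(1-\tilde e(X))$. Truncate the result to $[-1,1]$ to obtain $\hat\tau$.

The estimator does not use $A$, $\kappa$ or $\theta$.

**Theorem 3 (Upper Bound).** *Let $n\ge p\ge2$. Under Assumptions 1–3,*
$$\mathrm E|\hat\tau-\tau|\le C_\eta\min\Big\{1,\sqrt{\frac1\theta+\frac{\kappa\log p}{\log n}}\Big\}.$$
*In addition, $\mathcal R(n,p,\kappa,1)\to0$ whenever $\log n/(\kappa\sqrt p\log p)\to\infty$.*

## 4. Hidden Imbalance Lower Bounds Estimation and Test Error

### 4.1. Minimax Bound

Both terms in Theorem 3 are necessary.

**Theorem 4 (Lower Bound).** *There are $c_\eta>0$ and $p_\eta$ such that, for $p\ge p_\eta$, $p\le n\le\exp(\sqrt p/\log p)$, $\kappa\ge2$ and $\theta\in[1,\infty]$,*
$$\mathcal R(n,p,\kappa,\theta)\ge c_\eta\min\Big\{1,\sqrt{\frac1\theta+\frac{\kappa\log p}{\log n}}\Big\}.$$

The proof is a smooth version of the Robins–Ritov construction. Treatment and outcome both depend on a random function of high degree. Its values at the sample points look independent, yet its curvature is small enough to preserve Assumption 3.

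Let $n^*(\varepsilon)$ be the smallest $n$ with $\mathcal R\le\varepsilon$. Since $\mathcal R$ is nonincreasing in $n$, Theorems 3 and 4 give the following dichotomy.

**Corollary 2 (How Much Overlap Is Needed).** *There is $c=c_\eta>0$ such that, for fixed $\kappa\ge2$, fixed $0<\varepsilon<c$ and all large $p$:*

1. *If $\theta\ge1/(c\varepsilon^2)$, which includes strict overlap, then $p^{c\kappa/\varepsilon^2}\le n^*(\varepsilon)\le p^{\kappa/(c\varepsilon^2)}$.*
2. *If $1\le\theta\le c/\varepsilon^2$, then $\sqrt p/\log p\le\log n^*(\varepsilon)\le C_{\eta,\varepsilon}\,\kappa\sqrt p\log p$.*

### 4.2. Application: Validating Overlap

Without distributional assumptions, data can refute overlap but cannot confirm it [17]. The next theorem shows that this remains true, below a stretched-exponential sample size, even when the condition number is arbitrarily close to one.

**Theorem 5 (No Test Validates Overlap).** *Fix $\varepsilon\in(0,1/2)$. For all large $p$ there exist*

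- *a randomized trial $Q$ with $X\sim N(0,I)$, $e\equiv1/2$ and $\tau\ge1-\varepsilon$, and*
- *a family $\mathcal F$ of studies satisfying Assumptions 1 and 3 with $\kappa=1+\varepsilon$, in which $Y(1)=Y(0)$ and $P(\varepsilon\le e(X)\le1-\varepsilon)\le\varepsilon$,*

*such that every test of $Q$ against $\mathcal F$ based on $n\le\exp(\sqrt p/\log p)$ observations has Type I error plus worst-case Type II error at least $1-\varepsilon$.*

Thus a study with almost deterministic assignment and no effect can look like a randomized trial with an almost maximal effect.

## 5. Binary Covariates

The upper bound has a counterpart for $X\in\{-1,1\}^p$. Write $P_t(x)=\exp(-V_t(x))$, and identify $V_t$ with its multilinear extension to $[-1,1]^p$.

**Assumption 4 (Dobrushin Arms).** For some $\delta\in(0,1)$ and all $t,i$,
$$\sum_j\max_{x\in\{-1,1\}^p}|\partial_i\partial_jV_t(x)|\le1-\delta .$$

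This limits the total dependence of each covariate on the others. It allows interactions of every order and does not require a sparse graph.

**Theorem 6.** *Let $n\ge p\ge2$. Under Assumptions 1 and 4 and strict overlap, the estimator of Section 3.3 satisfies*
$$\mathrm E|\hat\tau-\tau|\le C_{\eta,\delta}(\log p/\log n)^{\delta/8}.$$

Again a sample size polynomial in $p$ gives any fixed accuracy. We do not claim that this exponent is sharp.

## 6. Implications for High-Dimensional Estimators

Strict overlap is often treated as a convenience that could be replaced by a finite efficiency bound. Corollary 2 shows that, in our model, this replacement changes the sample size from polynomial to stretched exponential. The reason is bias: fixed moment bounds leave room for high-order imbalance that no method can detect.

The results also clarify the role of balance diagnostics. If Assumption 3 and strict overlap hold, Corollary 1 shows that polynomials of degree of order $\kappa\log(1/\eta)$ reveal most of the imbalance. Theorem 5 shows that passing such diagnostics cannot establish overlap.

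The least-squares problem in Section 3.3 is not convex. Under Assumption 3 and strict overlap it can be replaced by ordinary least squares of $T$ on $\mathcal P_k$, followed by truncation. Indeed, (2) and Theorem 1 apply directly to $e$, and $dP/dP_0\le1/\eta$. Truncated least squares has mean squared error at most a constant times the approximation error plus $\dim(\mathcal P_k)\log n/n$ [11, Theorem 11.3]. The rate in Theorem 3 is then attained in polynomial time.

## 7. Discussion and Future Work

The sample size is polynomial in $p$ only at fixed accuracy, and its exponent grows as $\varepsilon^{-2}$. Theorem 4 shows that this cannot be improved within the model, so root-$n$ inference in this range needs further assumptions.

Assumption 3 excludes mixtures with well-separated components, such as those in the latent class example of [9]. It would be useful to extend the upper bound to a bounded number of classes. The exact rate for binary covariates is open, as is the behavior of $\mathcal R$ when $\log n$ is within logarithmic factors of $\sqrt p$.

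## Appendix A: Polynomial Approximation

Let $X\sim\mu$, and let $W_s=X+\sqrt sZ$ with $Z\sim N(0,I)$ independent of $X$. Denote the law of $W_s$ by $\mu_s$ and its density by $\rho_s=\exp(-\psi_s)$. Differentiation gives
$$\nabla^2\psi_s(y)=s^{-1}I-s^{-2}\operatorname{cov}(X\mid W_s=y)\preceq s^{-1}I. \tag{3}$$

**Proposition 1.** *Let $\mu$ have compact support or be as in Theorem 1. Let $a(s)=1+s$, or $a(s)=s\exp(\beta/s)$ for some $\beta>0$. Suppose that $\nabla^2\psi_s\succeq\{a'(s)/a(s)\}I$ for all $s>0$. If $f$ has polynomial growth and is orthogonal to $\mathcal P_k$ in $L^2(\mu)$, then for all $s>0$ and $\varphi\in H^1(\mu_s)$,*
$$\{\mathrm E f(X)\varphi(W_s)\}^2\le\frac{a(s)}{k+1}\,\mathrm Ef(X)^2\;\mathrm E|\nabla\varphi(W_s)|^2.$$

*Proof.* Assume $f\ne0$ in $L^2(\mu)$, and put $u_s(y)=\mathrm E[f(X)\mid W_s=y]$. This function has mean zero. It is nonzero because Gaussian convolution is injective.

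The spatial derivatives of $u_s$ and $\psi_s$ are polynomials in $y$, $1/s$ and conditional moments given $W_s=y$. The conditional law either has compact support, or is uniformly strongly log-concave with a mean that is Lipschitz in $y$. So these derivatives grow at most polynomially, locally uniformly in $s>0$. As $\mu_s$ has Gaussian tails, this justifies the differentiations and integrations by parts below. Define
$$H(s)=\int u_s^2\,d\mu_s,\qquad D(s)=\int|\nabla u_s|^2d\mu_s,$$
$$G(s)=\sup_{w\in H^1(\mu_s)}\Big\{2\int u_sw\,d\mu_s-a(s)\int|\nabla w|^2d\mu_s\Big\}.$$

*Step 1: orthogonality forces decay.* Translate so that $\mathrm EX=0$. Let $E_s(x,z)=\exp(x\cdot z/\sqrt s-|x|^2/2s)$. Then
$$H(s)=\mathrm E_Z\frac{\{\mathrm E_Xf(X)E_s(X,Z)\}^2}{\mathrm E_XE_s(X,Z)}.$$
By Jensen's inequality the denominator is at least $\exp(-\mathrm E|X|^2/2s)$. The numerator has expectation $\mathrm E[f(X)f(X')\exp(X\cdot X'/s)]$, where $X'$ is an independent copy of $X$. For large $s$ the exponential series converges absolutely under this expectation, and its terms of order at most $k$ vanish. Hence
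$$H(s)=O(s^{-(k+1)})\qquad(s\to\infty). \tag{4}$$
The implied constant may depend on $\mu$, $f$ and $p$. Only the exponent will be used.

*Step 2: transport.* Let $F_{s,r}$ be the flow of the vector field $\frac12\nabla\psi_r$ from time $s$ to time $r\ge s$. The heat equation reads $\partial_r\rho_r=-\operatorname{div}(\frac12\rho_r\nabla\psi_r)$, so $F_{s,r}$ maps $\mu_s$ to $\mu_r$. The Hessian bounds give
$$\frac{a(r)}{a(s)}|v|^2\le|\nabla F_{s,r}\,v|^2\le\frac rs|v|^2. \tag{5}$$
For large $s$ we have $\nabla^2\psi_s\succeq I/(2s)$, so $\mu_s$ has Poincaré constant at most $2s$ by [4]. Since $a(s)\ge s$,
$$G(s)\le2H(s)\qquad\text{for large }s. \tag{6}$$
By (5), every $\mu_s$ satisfies some Poincaré inequality. Hence $0<G(s)<\infty$, and the supremum is attained at a function $w$ satisfying
$$a(s)\int\nabla w\cdot\nabla\varphi\,d\mu_s=\int u_s\varphi\,d\mu_s\quad(\varphi\in H^1(\mu_s)),\qquad G(s)=a(s)\int|\nabla w|^2d\mu_s. \tag{7}$$
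Taking $\varphi=u_s$ and using Cauchy–Schwarz gives $H^2\le aDG$.

The heat equations for $\rho_r$ and $u_r\rho_r$ imply $\partial_ru_r=\frac12\Delta u_r-\nabla\psi_r\cdot\nabla u_r$. Therefore, in $L^2(\mu_s)$,
$$\frac d{dr}\,u_r\circ F_{s,r}\Big|_{r=s}=\tfrac12(\Delta u_s-\nabla\psi_s\cdot\nabla u_s). \tag{8}$$
Integration by parts yields $H'=-D$.

*Step 3: monotonicity.* Pull the problem defining $G(r)$ back to a fixed time by the flow. Its linear term varies continuously in $L^2$. By (5), its quadratic terms at nearby times agree up to factors tending to one. Thus $G$ is continuous.

Let $w$ be the maximizer at time $s$, and use $w\circ F_{s,r}^{-1}$ as a candidate at time $r>s$. By (5) its quadratic term does not increase. Therefore
$$G(r)-G(s)\ge2\int(u_r\circ F_{s,r}-u_s)\,w\,d\mu_s.$$
Write $\partial_+$ for the lower right Dini derivative. By (8) and (7),
$$\partial_+G\ge-\int\nabla u_s\cdot\nabla w\,d\mu_s=-\frac Ha.$$
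The continuous function $K=G/H$ therefore satisfies
$$\partial_+K\ge-\frac1a+\frac{GD}{H^2}\ge0,$$
so it is nondecreasing.

*Step 4: comparison of exponents.* Fix $s_0>0$. For $s\ge s_0$,
$$\partial_+\log G(s)\ge-\frac1{a(s)K(s)}\ge-\frac1{sK(s_0)}.$$
Hence $G(s)\ge G(s_0)(s/s_0)^{-1/K(s_0)}$. Together with (4) and (6), this forces $K(s_0)\le1/(k+1)$. Finally, by (7), at time $s_0$,
$$\Big(\int u\varphi\,d\mu_{s_0}\Big)^2\le aG\int|\nabla\varphi|^2d\mu_{s_0}\le\frac{aH}{k+1}\int|\nabla\varphi|^2d\mu_{s_0}.$$
Since $H\le\mathrm Ef(X)^2$, the proposition follows. ∎

**Proof of Theorem 1.** By [4], $\operatorname{cov}(X\mid W_s)\preceq\frac s{1+s}I$. So (3) gives $\nabla^2\psi_s\succeq I/(1+s)$, and Proposition 1 applies with $a(s)=1+s$. For $\varphi\in C_c^\infty$, let $f$ be the residual of $\varphi$ after projection on $\mathcal P_k$. Letting $s\downarrow0$ gives
$$(\mathrm Ef^2)^2\le\mathrm Ef^2\;\mathrm E|\nabla\varphi|^2/(k+1).$$
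The general case follows because $C_c^\infty$ is dense in $H^1(\mu)$. ∎

## Appendix B: Upper Bound Proofs

**Proof of Theorem 2.** By symmetry take $t=0$. Write $\mu=P_0$, $V=V_0$, and $\|\cdot\|$ for the norm of $L^2(\mu)$. It suffices to treat finite $\theta$. By Assumption 2 and (1),
$$\mathrm E_\mu\exp(\theta\ell)\le\frac{\mathrm E_P(1-e)^{1-\theta}}{1-\alpha}\le\eta^{-\theta},\qquad \mathrm E_\mu\exp(-\ell)\le\frac{\mathrm E_P(1/e)}{1-\alpha}\le\eta^{-2}.$$
Jensen's inequality then gives
$$\Lambda:=\log\mathrm E_\mu\exp\{\theta(\ell-\mathrm E_\mu\ell)\}\le3\theta\log(1/\eta). \tag{9}$$

We bound $\Lambda$ from below by adding a drift to a diffusion, as in [3, 16]. Let
$$d\xi_r=-\nabla V(\xi_r)\,dr+\sqrt2\,dB_r,\qquad\xi_0\sim\mu,$$
and let $S_r$ be the semigroup of this process, which is self-adjoint on $L^2(\mu)$ [1]. Let $J_{r,s}$ be the Jacobian of its flow from time $r$ to time $s$. It solves $\partial_sJ_{r,s}=-\nabla^2V(\xi_s)J_{r,s}$, so $\|J_{r,s}\|_{op}\le1$.

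Put $\epsilon=1/(k+1)$, so that $\kappa\epsilon\le1$. Define
$$v_r=\nabla S_{\epsilon-r}\ell(\xi_r)=\mathrm E[J_{r,\epsilon}'\nabla\ell(\xi_\epsilon)\mid\mathcal F_r],$$
$$\Omega=\|\ell\|^2-\|S_\epsilon\ell\|^2=2\int_0^\epsilon\mathrm E|v_r|^2dr.$$
For $\lambda>0$, consider the adapted process $U_s=\lambda\int_0^sJ_{r,s}v_r\,dr$. It satisfies
$$\mathrm E[\nabla\ell(\xi_\epsilon)\cdot U_\epsilon]=\lambda\Omega/2,\qquad\mathrm E|U_s|^2\le\lambda^2\epsilon\Omega/2\quad(s\le\epsilon).$$
Let $\tilde\xi=\xi+U$. By Taylor's theorem,
$$\mathrm E\ell(\tilde\xi_\epsilon)-\mathrm E_\mu\ell\ge\lambda\Omega/2-\kappa\epsilon\lambda^2\Omega/4. \tag{10}$$

The process $\tilde\xi$ solves the same equation as $\xi$ with the additional drift
$$g_r=\nabla V(\xi_r+U_r)-\nabla V(\xi_r)-\nabla^2V(\xi_r)U_r+\lambda v_r,$$
and $|g_r|\le\kappa|U_r|+\lambda|v_r|$. Adding an adapted drift $d_r$ to Brownian motion produces a law whose relative entropy is at most $\frac12\mathrm E\int|d_r|^2dr$ [16]. Apply this given $\xi_0$, with $d_r=g_r/\sqrt2$. By data processing,
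$$KL\big(\operatorname{law}(\tilde\xi_\epsilon)\,\|\,\mu\big)\le\tfrac14\int_0^\epsilon\mathrm E|g_r|^2dr\le\tfrac14\lambda^2\Omega(1+\kappa^2\epsilon^2)\le\lambda^2\Omega/2.$$
The Donsker–Varadhan inequality and (10) now give
$$\Lambda\ge\Omega\{\theta\lambda/2-\lambda^2(\theta\kappa\epsilon+2)/4\}.$$
Choose $\lambda=\theta/(\theta\kappa\epsilon+2)$ and use (9) to obtain
$$\Omega\le12\log(1/\eta)(\kappa\epsilon+2/\theta).$$

For $x\ge0$, both $(1-\exp(-x))^2$ and $2x\exp(-2x)$ are at most $1-\exp(-2x)$. The spectral theorem therefore gives $\|\ell-S_\epsilon\ell\|^2\le\Omega$ and $\|\nabla S_\epsilon\ell\|^2\le\Omega/(2\epsilon)$. Apply Theorem 1 to $S_\epsilon\ell$. The squared distance from $\ell$ to $\mathcal P_k$ is then at most $(1+2^{-1/2})^2\Omega\le3\Omega$. ∎

**Proof of Theorem 3.** Let $\omega_k=\min_{q\in\mathcal P_k}\mathrm E_{P_0}(\ell-q)^2$, attained at $q$. We have $|e-\operatorname{logistic}q|\le\min\{1,|\ell-q|\}$. Splitting on the event $\{1-e\ge b'\}$ and using (1) gives, for any $0<b'<\eta$,
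$$\mathrm E_P(e-\operatorname{logistic}q)^2\le\omega_k/b'+(b'/\eta)^\theta.$$

The space $\mathcal P_k$ has dimension $d\le(p+1)^k\le\sqrt n$. The class $\operatorname{logistic}\circ\mathcal P_k$ is VC-subgraph with index at most $d+2$. So the expected uniform deviation of its empirical squared loss is at most $C\sqrt{d/n}$ [22, Sections 2.6 and 2.14]. Hence
$$\mathrm E\|\hat e-e\|_{L^2(P)}^2\le\omega_k/b'+(b'/\eta)^\theta+Cn^{-1/4}. \tag{11}$$

Given the first half of the sample, the weighted average has bias at most $(2/b)\mathrm E_P|\tilde e-e|$. Moreover $|\tilde e-e|\le|\hat e-e|+b\,1\{e\notin[b,1-b]\}$. Thus, for any truncation level $0<b<\eta$,
$$\mathrm E|\hat\tau-\tau|\le\frac2b\,\mathrm E\|\hat e-e\|_{L^2(P)}+4(b/\eta)^\theta+\frac C{b\sqrt n}. \tag{12}$$

Note that $k+1\ge\log n/(4\log p)$. If $k+1<\kappa$, the first claim is trivial. Otherwise it follows from Theorem 2, (11) and (12) with $b=b'=\eta/2$.

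For the second claim, put $\mathcal L=\Delta-\nabla V_0\cdot\nabla$ and $\mathcal D=\mathrm E_{P_0}|\nabla\ell|^2$. Integration by parts, Cauchy–Schwarz and the integrated Bochner identity [1] give
$$\mathcal D^2\le\operatorname{var}_{P_0}(\ell)\,\mathrm E_{P_0}(\mathcal L\ell)^2,$$
$$\mathrm E_{P_0}(\mathcal L\ell)^2=\mathrm E_{P_0}\big[\|\nabla^2\ell\|_F^2+\nabla\ell'\,\nabla^2V_0\,\nabla\ell\big]\le\kappa^2p+\kappa\mathcal D.$$
The moment bounds preceding (9), with $\theta=1$, give $\operatorname{var}_{P_0}\ell\le C_\eta$. Hence $\mathcal D\le C_\eta\kappa\sqrt p$. By Theorem 1, $\omega_k\le C_\eta\kappa\sqrt p\log p/\log n\to0$. Let $b'$ tend to zero slowly in (11), and then let $b$ tend to zero slowly in (12). ∎

**Proof of Theorem 6.** Put $\beta=1/\delta$. Every linear exponential tilt $\nu$ of $P_0$ has Dobrushin coefficients bounded by $\max_x|\partial_i\partial_jV_0(x)|$. The Poincaré inequality under Dobrushin's condition [23] gives, for all $g$,
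$$\operatorname{var}_\nu g\le\beta\sum_i\mathrm E_\nu\operatorname{var}_\nu(g\mid X_{-i}). \tag{13}$$
Let $X\sim P_0$. Its law given $W_s$ is such a tilt, so $\operatorname{cov}(X\mid W_s)\preceq\beta I$. By (3), Proposition 1 applies with $a(s)=s\exp(\beta/s)$.

On the solid cube, the multilinear extension of $\ell$ satisfies $|\ell|\le L_0:=\log(1/\eta)$, $|\partial_i\ell|\le L_0$ and $\|\nabla^2\ell\|_{op}\le2$. At a vertex $x$, let $v$ be the restriction of $\nabla\ell(x)$ to the coordinates with $x_i\partial_i\ell(x)<0$. For $r=\min\{1/2,2/L_0\}$, the point $x+rv$ lies in the cube, and
$$2L_0\ge\ell(x+rv)-\ell(x)\ge r|v|^2/2.$$
The remaining coordinates are handled by moving against the gradient. Hence $|\nabla\ell(x)|^2\le C_\eta$.

Let $\varphi(y)=\mathrm E[\ell(X)\mid W_s=y]$. Then $\nabla\varphi=s^{-1}\operatorname{cov}(\ell(X),X\mid W_s)$, so $|\nabla\varphi|^2\le\beta L_0^2/s^2$. Predicting $X_i$ by the sign of $W_{s,i}$ shows that
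$$\mathrm E[\operatorname{var}(X_i\mid X_{-i},W_s)\mid X_{-i}]\le4\exp\{-1/(2s)\}.$$
Since $\partial_i\ell$ depends only on $X_{-i}$, (13) yields
$$\mathrm E\{\ell(X)-\varphi(W_s)\}^2\le C_{\eta,\delta}\exp\{-1/(2s)\}.$$

Let $f$ be the residual of $\ell$ after projection on $\mathcal P_k$. Write
$$\omega_k=\mathrm Ef(X)\varphi(W_s)+\mathrm Ef(X)\{\ell(X)-\varphi(W_s)\}.$$
Apply Proposition 1 to the first term and Cauchy–Schwarz to the second. This gives
$$\omega_k\le C_{\eta,\delta}\Big[\frac{\exp(\beta/s)}{s(k+1)}+\exp\{-1/(2s)\}\Big].$$
For $k\ge1$, take $s=2\beta/\log(k+1)$ to obtain $\omega_k\le C_{\eta,\delta}(k+1)^{-\delta/4}$. The same bound is trivial for $k=0$. Inequalities (11) and (12) did not use Assumption 3, and they complete the proof. ∎

## Appendix C: Lower Bound Proofs

Let $p\le n\le\exp(\sqrt p/\log p)$, and now set $k=\lceil20\log n/\log p\rceil$. Then $20\le k\le21\sqrt p/\log^2p$. Let $\gamma=N(0,I_p)$.

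*The hidden function.* Let $\Gamma$ be an order-$k$ tensor on $\mathbb R^p$ with independent $N(0,1)$ entries, and put
$$h(x)=\langle\Gamma,(x/|x|)^{\otimes k}\rangle.$$
This is a Gaussian field with covariance $\{x\cdot y/(|x||y|)\}^k$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[2/3,3/2]$ and is supported in $(1/2,2)$. Define the cutoff
$$\zeta(x)=\chi(|x|^2/p)\,\chi(|\nabla h(x)|^2/k).$$

*The link.* For $\sigma,L>0$, let
$$\Phi_1(u)=L\{\log\cosh(\sigma u/L-1)-\log\cosh1\},\qquad\Phi_0(u)=\Phi_1(-u).$$
These functions satisfy $\Phi_t(0)=0$, $\Phi_t\ge-L$, $|\Phi_t'|\le\sigma$ and $0\le\Phi_t''\le\sigma^2/L$. The difference $\phi=\Phi_0-\Phi_1$ is odd and increasing, and
$$c\min\{L,\sigma|u|\}\le|\phi(u)|\le2\min\{L,\sigma|u|\}. \tag{14}$$

*Two laws.* Fix functions $m_0,m_1:\mathbb R\to[0,1]$.

- Under $P_\Gamma$, the pair $(X,T)$ has law proportional to $\exp\{-\zeta(x)\Phi_t(h(x))\}\gamma(dx)$. Given $X$, the outcome $Y(t)$ is Bernoulli with mean $m_t(h(X))$, and Assumption 1 holds. The log-odds is $\ell=\zeta\,\phi(h)$.
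- Under $Q$, a latent scalar $U$ and $T$ have joint density proportional to $\exp\{-u^2/2-\Phi_t(u)\}$. The outcome $Y$ is Bernoulli with mean $m_T(U)$, and $X\sim\gamma$ is independent of $(U,T,Y)$.

Under $Q$, $U$ is symmetric and $T$ is a fair coin.

**Lemma 1.** *Fix $B\ge1$, and let $\sigma\le B$ and $L\le Bk$. The following hold as $p\to\infty$, uniformly in the other parameters.*

*(a) With probability $1-o(1)$ over $\Gamma$, both arms of $P_\Gamma$ satisfy, everywhere,*
$$(1-o(1))I\preceq\nabla^2V_t\preceq(1+2k\sigma^2/L+o(1))I.$$

*(b) One can couple $\Gamma$, an $n$-sample from $P_\Gamma$, and an $n$-sample from $Q$ so that, with probability $1-o(1)$, the observed triples coincide and $h(X_i)=U_i$, $\zeta(X_i)=1$ for all $i$.*

*(c) For each nonrandom $[0,1]$-valued function $F$, with probability $1-o(1)$ over $\Gamma$,*
$$|\mathrm E_{P_\Gamma}F(h(X),\zeta(X))-\mathrm E_QF(U,1)|\le2n^{-1/3}.$$

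*Proof.* (a) Let $p/2\le|x|^2\le2p$ and $|v|=1$. The cosine of the angle between $x+sv$ and $x+tv$ extends analytically to complex $|s|,|t|\le c\sqrt{p/k}$. Its first-order terms vanish, so it equals $1+O(1/k)$ there, and its $k$th power is bounded. Cauchy's estimate gives
$$\operatorname{var}\partial_v^jh(x)\le C(k/p)^j\qquad(0\le j\le4).$$
For $j\le3$, the process $(p/k)^{j/2}\partial_v^jh(x)$ therefore has bounded variance. By polarization, it is $C\sqrt k$-Lipschitz in $(x/\sqrt p,v)$ in its canonical metric. Dudley's entropy bound and Gaussian concentration show that, with probability $1-o(1)$, throughout the shell,
$$\|\nabla^jh\|_{op}\le C(k/p)^{j/2}\sqrt{p\log p}\qquad(0\le j\le3).$$

Put $\nu=\sqrt{k\log p/p}$. On the support of $\zeta$ we then have
$$|\nabla h|\le\sqrt{2k},\qquad\|\nabla^2h\|_{op}\le C\sqrt k\,\nu,\qquad\|\nabla^3h\|_{op}\le C\sqrt k\,\nu^2.$$
Consequently $|\nabla\zeta|\le C\nu$ and $\|\nabla^2\zeta\|_{op}\le C\nu^2$. The product rule gives
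$$\nabla^2V_t=I+\zeta\,\Phi_t''(h)\,\nabla h\nabla h'+E,$$
$$\|E\|_{op}\le C\sigma\big(\sqrt k\,\nu+\sqrt{p\log p}\;\nu^2\big)\le CB/\sqrt{\log p}.$$
The middle term of the Hessian lies between $0$ and $(2k\sigma^2/L)I$.

(b) We use rejection sampling. Propose independent pairs with $X_j\sim\gamma$ and $T_j$ a fair coin. Accept with probability $\exp\{-L-\zeta(X_j)\Phi_{T_j}(h(X_j))\}$. Accepted proposals have the law of $(X,T)$ under $P_\Gamma$. Replacing $\zeta$ by one and $h(X_j)$ by independent standard normal variables $U_j$ produces $Q$.

In the second scheme the acceptance probability is at least $\exp(-L-\sigma)$. So $N=\lceil pn\exp(L+\sigma)\rceil$ proposals yield $n$ acceptances with probability at least $1-1/p$. For large $p$,
$$N\le p^{k/9}\le\exp(3\sqrt p/\log p).$$

With probability at least $1-2N^2\exp(-\sqrt p/2)=1-o(1)$, all cosines between distinct proposals are at most $p^{-1/4}$ in absolute value. Given such proposals, the covariance matrix of $(h(X_j))_{j\le N}$ is within $Np^{-k/4}=o(1)$ of the identity in Frobenius norm. By Pinsker's inequality, this vector can be coupled to equal $(U_j)_{j\le N}$ with probability $1-o(1)$.

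Given $X_j$, the variable $|X_j|^2|\nabla h(X_j)|^2/k$ is chi-squared with $p-1$ degrees of freedom. So $\zeta(X_j)=1$ for all $j\le N$, except with probability $CN\exp(-cp)=o(1)$. Use the same auxiliary randomness for acceptances and outcomes in both schemes.

(c) In this coupling the two sample means of $F$ coincide with probability $1-o(1)$. By Chebyshev's inequality, each is within $n^{-1/3}$ of its population mean with probability $1-o(1)$. ∎

**Proof of Theorem 4.** Suppose $\sigma\le1$, and let
$$d_0=\mathrm E_Q[\operatorname{sign}U\mid T=1]=\mathrm E_Q|\tanh(\phi(U)/2)|.$$
The density of $U$ under $Q$ is bounded below by an absolute constant on $[1,2]$. Hence (14) gives $d_0\ge c\min\{L,\sigma\}$. Consider the two outcome models
$$m_0=0,\qquad m_1^\pm(u)=\tfrac12\pm\tfrac14(\operatorname{sign}u-d_0).$$
Both give $\mathrm E_Q[Y\mid T=1]=1/2$, so they induce the same law of $(X,T,Y)$ under $Q$. However, $\mathrm E_Qm_1^\pm(U)=1/2\mp d_0/4$.

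We make two choices of $(\sigma,L)$. Both satisfy $2k\sigma^2/L\le\kappa/4$. Since $\kappa\ge2$, Lemma 1(a) then gives Assumption 3 with $A=0.9I$, with probability $1-o(1)$.

*First choice.* Let $L=\frac12\log\{(1-\eta)/\eta\}$ and $\sigma^2=\min\{1,\kappa L/(8k)\}$. By (14), strict overlap holds, and hence so does Assumption 2 for every $\theta$. Here $d_0\ge c_\eta\min\{1,\sqrt{\kappa/k}\}$.

*Second choice, for $\theta\le k$.* Let $L=k$ and $\sigma=c_1/\sqrt\theta$, where $c_1\le1/2$. Put
$$I_\Gamma=\int\exp(3\theta\sigma|h|)\,d\gamma\ge1.$$
Both $1/e$ and $1/(1-e)$ are at most $2\exp(2\sigma|h|)$. The density of $X$ relative to $\gamma$ is at most
$$\frac{\exp(\sigma|h|)}{\int\exp(-\sigma|h|)\,d\gamma}\le I_\Gamma\exp(\sigma|h|).$$
So the $\theta$th moments of both weights are at most $2^\theta I_\Gamma^2$. Since each $h(x)$ is standard normal, Jensen's inequality gives
$$\mathrm E\log I_\Gamma\le3\theta\sigma+\tfrac92\theta^2\sigma^2\le6c_1\theta.$$
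Take $c_1$ small, depending on $\eta$. By Markov's inequality, $2\log I_\Gamma\le\theta\log\{1/(2\eta)\}$ with probability at least $0.99$. On that event Assumption 2 holds. Here $d_0\ge c_\eta/\sqrt\theta$.

In both cases $d_0\ge c_\eta k^{-1/2}$, so $n^{-1/3}=o(d_0)$. By Lemma 1, for either sign the following hold together with probability at least $0.99-o(1)$:

- the study belongs to the model;
- its ATE is within $d_0/8$ of $1/2\mp d_0/4$;
- its data coincide with a sample from $Q$.

For any estimator, one of the events $\{\hat\tau\ge1/2\}$ and $\{\hat\tau\le1/2\}$ has probability at least $1/2$ under $Q^n$. For the corresponding sign, with probability at least $0.4$ the study belongs to the model and the error is at least $d_0/8$. Therefore $\mathcal R\ge d_0/20$.

When $\theta>k$, the bound from the first choice already dominates a constant multiple of $\theta^{-1/2}$. Since $k\le21\log n/\log p$, the theorem follows. ∎

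**Proof of Theorem 5.** It suffices to take $n=\lfloor\exp(\sqrt p/\log p)\rfloor$. Let $m_0=m_1=1\{u>0\}$, so that $Y(0)=Y(1)$ under $P_\Gamma$. Fix $\sigma$, and set $L=4\sigma^2k/\varepsilon$. By Lemma 1(a), Assumption 3 holds with $\kappa=1+\varepsilon$, with probability $1-o(1)$.

As $p\to\infty$ we have $L\to\infty$, so $\Phi_1(u)\to-\sigma'u$ with $\sigma'=\sigma\tanh1$. By dominated convergence, the law of $U$ given $T=t$ under $Q$ tends to $N((2t-1)\sigma',1)$, and $\phi(u)\to2\sigma'u$. Choose $\sigma$ large, depending on $\varepsilon$. Then, for large $p$,
$$Q\{\varepsilon\le\operatorname{logistic}\phi(U)\le1-\varepsilon\}\le\varepsilon/2,$$
$$\mathrm E_Q[Y\mid T=1]-\mathrm E_Q[Y\mid T=0]\ge1-\varepsilon.$$

Under $Q$, $X$ is independent of $(T,Y)$ and $T$ is a fair coin. The observed law is therefore that of a randomized trial with $\tau\ge1-\varepsilon$. By Lemma 1(c), $P_\Gamma(\varepsilon\le e\le1-\varepsilon)\le\varepsilon$ with probability $1-o(1)$.

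Let $\mathcal F$ consist of the $P_\Gamma$ that satisfy this bound and Assumption 3 with $\kappa=1+\varepsilon$. By Lemma 1(b), a mixture of their $n$-sample laws is within $o(1)$ of $Q^n$ in total variation. The bound on the test errors follows. ∎

## References

[1] Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.

[2] Bizeul, P. and Klartag, B. (2025). Entropy and learning of Lipschitz functions under log-concave measures. Preprint.

[3] Boué, M. and Dupuis, P. (1998). A variational representation for certain functionals of Brownian motion. *Annals of Probability* **26** 1641–1659.

[4] Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis* **22** 366–389.

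[5] Cai, Y., Kalavasis, A., Mamali, K., Mehrotra, A. and Zampetakis, M. (2025). What makes treatment effects identifiable? Characterizations and estimators beyond unconfoundedness. arXiv:2506.04194.

[6] Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* **21** C1–C68.

[7] Clivio, O., D'Amour, A., Franks, A., Bruns-Smith, D., Holmes, C. and Feller, A. (2026). Deconfounding scores and representation learning for causal effect estimation with weak overlap. arXiv:2604.00811.

[8] Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *Journal of Functional Analysis* **214** 410–427.

[9] D'Amour, A., Ding, P., Feller, A. and Sekhon, J. Overlap in high dimensional observational studies. Working draft. Later version, with L. Lei: *Journal of Econometrics* **221** (2021) 644–654; arXiv:1711.02582.

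[10] Farrell, M. H. (2015). Robust inference on average treatment effects with possibly more covariates than observations. *Journal of Econometrics* **189** 1–23.

[11] Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer.

[12] Hirano, K., Imbens, G. W. and Ridder, G. (2003). Efficient estimation of average treatment effects using the estimated propensity score. *Econometrica* **71** 1161–1189.

[13] Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* **78** 2021–2042.

[14] Kim, Y.-H. and Milman, E. (2012). A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Mathematische Annalen* **354** 827–862.

[15] Klartag, B. and Putterman, E. (2023). Spectral monotonicity under Gaussian convolution. *Annales de la Faculté des Sciences de Toulouse* **32** 939–967.

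[16] Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **49** 885–899.

[17] Lei, L., D'Amour, A., Ding, P., Feller, A. and Sekhon, J. (2021). Distribution-free assessment of population overlap in observational studies. Working paper.

[18] Milman, E. (2018). Spectral estimates, contractions and hypercontractivity. *Journal of Spectral Theory* **8** 669–714.

[19] Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* **16** 285–319.

[20] Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* **3** 1305–1321.

[21] Valettas, P. (2019). On the tightness of Gaussian concentration for convex functions. *Journal d'Analyse Mathématique* **139** 341–367.

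[22] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

[23] Wu, L. (2006). Poincaré and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. *Annals of Probability* **34** 1960–1989.

[24] Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
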